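# Blind Recovery of Networks and Communities from Arbitrary Low-rank Excitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph signals that are equilibria of a linear network process driven by unobserved low-rank excitations, as in pricing experiments and opinion dynamics. Existing guarantees for learning the graph or its communities require the excitations to be white, partly known, structured, or aligned with the communities. We show that on random graphs their rank is all that matters. Let the graph have $N$ nodes and degrees of order $d$, where $\log N\le d=N^{o(1)}$. We give a polynomial-time method that, for *every* excitation matrix of rank at least $d^{130}$ chosen independently of the edges, recovers all but a vanishing fraction of the edges, and hence of the community labels. The method knows neither the excitations, the edge weights, nor the parameters of the process. At logarithmic degree, polylogarithmic rank thus suffices, even if only polylogarithmically many nodes are excited or the excitations imitate another network. A polynomial dependence of the rank on $d$ is necessary.

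## 1 Introduction

A basic inverse problem in *graph signal processing* (GSP) is to infer a network from signals observed at its nodes [1], [2]. The signals are modeled as outputs of a graph filter. Its inputs are rarely observed, and they often occupy a subspace whose dimension is far smaller than the number of nodes.

Guarantees for graph inference have relied on knowledge of these inputs. Spectral templates require stationary signals [3]. Their extensions to non-stationary signals use input realizations, input covariances or input sparsity [4], [5]. Results for random graphs assume inputs that are independent across nodes [6], or a Markov random field on the graph [7]. Network games have been learned under independent or smooth incentives [8], and opinion networks under suitably placed stubborn agents whose opinions are observed [9].

Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie [10] introduced a model in which the inputs range over the column space of an unknown tall matrix $B$. They regarded low rank as an obstacle to learning the graph, and proposed to detect communities directly by spectral clustering of the signal covariance (BlindCD). Their bound is useful when the filter is strongly low-pass relative to the misalignment between $B$ and the community eigenvectors. As they observe, the single-pole filter behind their pricing and opinion examples is a poor low-pass filter. Their remedy, boosting, needs the latent parameters and is analyzed for sparse $B$. Later consistency results for block models assume white inputs [11], [12], while [13] estimates centralities under a structured $B$.

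This leaves open what can be learned when $B$ is arbitrary and unknown. There is reason for pessimism. The filter is invertible, so every graph explains the data exactly for some $B$. Moreover, the inputs can carry false communities, or the correlations of an entire false network.

We show that for single-pole filters on random graphs, nearly the whole graph can nevertheless be learned, for every $B$ whose rank is at least a fixed power of the degree. The communities follow, with no condition on the low-pass coefficient or on the alignment, sparsity or coherence of $B$. To our knowledge this is new even at full rank, where it allows an arbitrary unknown input covariance.

The proof has two main ingredients. First, every signal in the output subspace spreads over many nodes, so whitening by a random sample of nodes makes most nodes nearly orthogonal. Second, a ratio of four inner products distinguishes the network that acted *last* from correlations already present in its input. The ratio is asymptotically at least $1/2$ for a true neighbor, and can be driven down to $1/3$ for a false one.

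Section 2 describes the graphs and Section 3 the signals. Section 4 presents the method and the main theorem. Section 5 discusses which conditions are necessary. The proofs are in the appendices.

**Notation** — We write $[N]=\{1,\dots,N\}$, $\mathcal N(i)$ for the neighbors of $i$, and $\mathcal N[S]$ for a node or set $S$ together with its neighbors. The numbers of edges inside $S$ and between disjoint sets $S,T$ are $e(S)$ and $e(S,T)$. The spectral norm is $\|\cdot\|_2$, and $\sigma_r(\cdot)$ is the $r$th largest singular value. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$. We always take $N$ sufficiently large. Implied constants depend only on the fixed model constants, and **all estimates are uniform in $B$**.

## 2 Preliminaries

### 2.1 Random Graph Model

Fix a constant $\Lambda\ge2$, and let $d$ be an integer with $\log N\le d=N^{o(1)}$. The undirected graph $G=([N],E)$ contains each edge $\{i,j\}$ independently, with probability

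$$\frac{d}{\Lambda N}\le p_{ij}\le\frac{\Lambda d}{N}.$$

Each pair has a deterministic weight in $[1/\Lambda,\Lambda]$. The adjacency matrix $A$ carries these weights on the edges and is zero elsewhere. The Laplacian is $\mathbf L=\mathrm{Diag}(A\mathbf 1)-A$. The probabilities and weights are unknown.

### 2.2 Community Structure

In the *stochastic block model* (SBM), the nodes form a fixed number $K$ of equal communities. We have $p_{ij}=\beta_{\rm in}d/N$ within a community and $p_{ij}=\beta_{\rm out}d/N$ across communities, for constants $\beta_{\rm in}>\beta_{\rm out}>0$. Misclassified nodes are counted after the best permutation of the labels.

## 3 Graph Signal Model

We consider the single-pole graph filter

$$H=M^{-1},\qquad M=\mathrm{Diag}(c+\alpha W\mathbf 1)-W,\qquad W=A/d,\tag{1}$$

where $c\in[1/\Lambda,\Lambda]^N$ and $\alpha\in[0,1]$ are deterministic and unknown.

**Assumption 1.** W.h.p., every node has between $d/\Lambda$ and $\Lambda d$ neighbors, and $M\mathbf 1\ge\Lambda^{-1}\mathbf 1$. We denote this event by $\mathcal D$.

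The degree condition holds, for large enough $\Lambda$, when every expected degree is at least $(1+\eta)\log N$ for a fixed $\eta>0$. The second condition says that the process is stable. It is automatic when $\alpha=1$.

As in [10], the observations are

$$y^\ell=HBz^\ell+w^\ell,\qquad \ell=1,\dots,L,\tag{2}$$

with latent parameters $z^\ell$ and noise $w^\ell$. The matrix $B$ is deterministic. It may depend on the communities, the probabilities, the weights, $c$ and $\alpha$, but not on which edges are drawn. By conditioning, a random $B$ independent of $G$ is also covered.

### 3.1 Example 1: Pricing Experiments

In the consumer game of [14], a vector of discounts $x$ changes the equilibrium consumption by $(bI-A)^{-1}x$. For $b=\Theta(d)$ this is (1) with $\alpha=0$, up to scale. If only a few prices can be changed, then $B$ consists of a few columns of the identity.

### 3.2 Example 2: Opinion Dynamics

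The filter $(I+b^{-1}\mathbf L)^{-1}$ with $b=\Theta(d)$ is (1) with $\alpha=1$, up to scale. More generally, suppose that each agent repeatedly averages its neighbors with weights $A_{ij}$ and some stubborn agents with weights $B_{ir}$. The steady state is $(\mathrm{Diag}(B\mathbf 1)+\mathbf L)^{-1}Bz$. This is covered when the entries of $B\mathbf 1$ are $\Theta(d)$.

### 3.3 Example 3: Misleading Excitations

Take the SBM with $K=2$, unit weights, $\alpha=1$ and $c=\mathbf 1$. Let $s\in\{\pm1\}^N$ sum to zero on each community, and let $\bar\mu=\mathbb EM_{11}$. Each coordinate of $Ms-\bar\mu s$ has second moment $O(1/d)$. Hence $\|Hs-s/\bar\mu\|_2=o(\sqrt N)$ w.h.p., while $H\mathbf 1=\mathbf 1$. Let $B$ have the columns $\mathbf 1$ and $s$, together with any number of sufficiently small columns. Given the exact covariance, BlindCD returns the partition $s$ up to $o(N)$ nodes. This is no better than guessing, whatever the rank of $B$.

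One can also take $B=H'B'$, where $H'$ is the filter of an independent graph $G'$ with other communities. The signals then carry correlations of comparable strength along the edges of $G$ and of $G'$. Our method returns $G$ in both cases, up to a vanishing fraction of the edges.

## 4 Blind Recovery

We first suppose that $B\in\mathbb R^{N\times R}$ and that we are given an approximation $\widehat Y$ to $Y=HB$. Algorithm 1 depends only on the column space of its input. Without noise, any $R$ linearly independent signals from (2) can therefore serve as $\widehat Y$. Define

$$\delta=\max\Big\{\sqrt{\frac{2\log N}{d\log d}},\ d^{-1/4}\Big\}.\tag{3}$$

Since $d\ge\log N$, we have $\delta\to0$.

**Algorithm 1** (Blind recovery).

1. **Input:** $\widehat Y\in\mathbb R^{N\times R}$, with rows $\hat y_i^\top$, and the degree scale $d$.
2. Draw $n=Rd^5$ independent uniform nodes $k_1,\dots,k_n$, and set
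$$\widehat\Sigma=\sum_{r=1}^n\hat y_{k_r}\hat y_{k_r}^\top,\qquad \widehat C=\widehat Y\widehat\Sigma^{-1}\widehat Y^\top.$$
If $\widehat\Sigma$ is singular, return the empty graph.
3. For each $i$ with $\widehat C_{ii}>0$, form the *candidates* and the *witnesses*
$$\mathcal J_i=\{j\ne i:\widehat C_{jj}\le2,\ \widehat C_{ij}\ge d^{-3/2}\widehat C_{ii}\},\qquad \mathcal W_i=\{k:\widehat C_{kk}\le2,\ \widehat C_{ik}\ge d^{-63}\}.$$
A witness $k$ *rejects* a candidate $j$ if
$$\rho_i(j,k):=\frac{\widehat C_{jk}\widehat C_{ii}}{\widehat C_{ji}\widehat C_{ik}}<\frac25.$$
4. For each such $i$, solve the linear program
$$\max_{\xi\in[0,1]^{\mathcal J_i},\ t\ge0}\ \sum_j\xi_j-\frac t\delta\quad\text{s.t.}\quad\sum_{j:\ k\text{ rejects }j}\xi_j\le t\quad\text{for all }k\in\mathcal W_i.\tag{4}$$
Let $S_i=\{j:\xi_j\ge1/2\}$. If $|S_i|>d/\delta$, replace $S_i$ by the empty set.
5. **Output:** $\widehat E=\{\{i,j\}:j\in S_i\}$.

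The method solves at most $N$ linear programs, each with $O(N)$ variables and constraints, so it runs in polynomial time.

### 4.1 The Ratio Test

We give the intuition here and the proof in Appendix A. Let $C$ be the noiseless version of $\widehat C$. For a typical node $a$, any node $k$ with $C_{kk}\le 3$, and most neighbors $b$ of $a$, we shall prove that

$$\begin{pmatrix}C_{bk}\\ H_{bk}\end{pmatrix}\approx g_{ba}\begin{pmatrix}1&q_{ab}\\0&1\end{pmatrix}\begin{pmatrix}C_{ak}\\ H_{ak}\end{pmatrix},\qquad g_{ba}>0,\quad q_{ab}\ge0.\tag{5}$$

Suppose for illustration that all nodes have the same $C_{aa}$ and $H_{aa}$. Then $q_{ab}\approx C_{aa}/H_{aa}$.

If $j$ is a neighbor of $i$, then (5) gives $C_{ji}\approx2g_{ji}C_{ii}$, and $C_{jk}$ is at least about $g_{ji}C_{ik}$. The ratio is thus at least about $1/2$, whatever causes the correlation between $i$ and $k$.

If $j$ is not a neighbor of $i$, then $H_{ij}$ is negligible. Walk two steps in $G$ from $i$ to a node $k$, and let $\gamma$ be the product of the two factors $g$. Then $C_{ki}\approx3\gamma C_{ii}$ and $C_{kj}\approx\gamma C_{ij}$, so the ratio is about $1/3$.

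A witness can reject a few true neighbors, and every true neighbor might be rejected by some witness. The variable $t$ in (4) allows for this. The test resembles the path-product inequality $H_{jk}H_{ii}\ge H_{ji}H_{ik}$ for inverse M-matrices [15], although $C$ need not be such a matrix.

### 4.2 Performance Analysis

**Theorem 1.** *Suppose that:*

1. *$G$ follows the model of Section 2.1, $H$ is given by (1), and Assumption 1 holds;*
2. *$B\in\mathbb R^{N\times R}$ is any deterministic matrix of rank $R=d^{130}$.*

*Let $Y=HB$. Then w.h.p., for every $\widehat Y$ with $\|\widehat Y-Y\|_2\le N^{-32}\sigma_R(Y)$, the output of Algorithm 1 satisfies*

$$|\widehat E\,\triangle\,E|=O(\delta)\,|E|=o(|E|).$$

The proof is in Appendix A. Condition 2 is the only requirement on the excitations. In Example 1 with $d=\Theta(\log N)$, changing the prices of any fixed set of $O(\log^{130}N)$ agents reveals almost all ties among all $N$ agents. The observer need not know which prices were changed or by how much. Communities can then be extracted from $\widehat E$.

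**Corollary 1.** *In the SBM, under the conditions of Theorem 1, a polynomial-time method given $\widehat Y$, $d$ and $K$ misclassifies $O(\delta N)=o(N)$ nodes w.h.p.*

The proof is in Appendix B. The next result handles noise and every larger rank, including full rank.

**Corollary 2.** *Let $B$ be any deterministic matrix of rank at least $R=d^{130}$, and assume Condition 1 of Theorem 1. In (2), let all the vectors $z^\ell,w^\ell$ be independent of each other and of $G$, with mean zero and covariances $I$ and $\sigma_w^2I$, where $\sigma_w$ is known. Suppose that $\mathbb E(u^\top z^\ell)^4\le\Lambda$ and $\mathbb E(u^\top w^\ell)^4\le\Lambda\sigma_w^4$ for unit vectors $u$. If*

$$L\ge N^{140}\Big(\frac{\sigma_1(B)+\sigma_w}{\sigma_R(B)}\Big)^4,$$

*then the conclusions of Theorem 1 and, in the SBM, Corollary 1 can be achieved from $y^1,\dots,y^L$ in time polynomial in $N$ and $L$.*

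The proof is in Appendix C. The exponents are absolute constants that we have not optimized. These are asymptotic guarantees, and we make no claim about performance at practical network sizes.

## 5 Necessity of the Conditions

The rank must grow polynomially with the degree, even if only the communities are wanted.

**Proposition 1.** *Consider the SBM with a uniformly random equal partition, unit weights, equal $c_i$ and Assumption 1. If $R=o(d)$, no method given $Y=HB$ misclassifies only $o(N)$ nodes w.h.p. for every $B$ of rank $R$.*

The proof is in Appendix D. The smallest rank that suffices against every excitation is therefore $d^{\Theta(1)}$, both for communities and for edges.

Independence of $B$ from the edges cannot simply be dropped. If $B=MY_0$ for a fixed $Y_0$, the signals do not depend on $G$.

Some restriction on the filter is also needed. Take a fixed polynomial of degree $T$ in $\mathbf L$, and let $B$ consist of $R$ columns of the identity. The outputs depend only on the $Rd^{O(T)}$ edges near the excited nodes. For constant $T$ and $R\le N^{0.99}$, these edges touch $o(N)$ nodes. Thus Theorem 1 fails for finite-time diffusions, even those with a better low-pass coefficient than (1).

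## 6 Conclusions

For equilibrium signals on random networks, excitations of low rank determine almost all edges and community labels, and nothing else needs to be known about them. Whether every edge can be recovered for every $B$ remains open. So do the best exponent of $d$ and the extension to other filters with infinite impulse response.

## Appendix A: Proof of Theorem 1

Let $x_i^\top$ and $y_i^\top$ be the rows of $B$ and $Y$, and set

$$\varepsilon=R^{-1/2}=d^{-65},\qquad m=\delta^2d=\max\Big\{\frac{2\log N}{\log d},\sqrt d\Big\},\qquad s_\star=\frac{40\Lambda N}{d},\qquad\mu_i=M_{ii}.$$

With $\Sigma=\sum_ry_{k_r}y_{k_r}^\top$, give $\mathbb R^R$ the inner product $\langle u,v\rangle=u^\top\Sigma^{-1}v$ and its norm $\|\cdot\|$. Put $C_{ij}=\langle y_i,y_j\rangle$.

We use two standard facts.

- A sum $X$ of independent Bernoulli variables satisfies $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ and $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.
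- For affine functions $f_1,\dots,f_\ell$ on $\mathbb R^D$, there are at most $(\ell+1)^D$ sets of the form $\{j:f_j(\theta)>0\}$.

We state four intermediate results and deduce the theorem from them. They are proved in Subsections A.1–A.4.

**Lemma 1.** *W.h.p. the following hold.*

- *(G1) Every set of $u\le N/d^4$ nodes spans at most $3u/2$ edges.*
- *(G2) Disjoint sets with $|S||T|\ge20\Lambda N^2/d$ satisfy $e(S,T)\ge d|S||T|/(2\Lambda N)$.*
- *(G3) $H$ is entrywise nonnegative, $H\mathbf 1\le\Lambda\mathbf 1$, $\mu_i=\Theta(1)$, and*
$$H_{ii}=\frac1{\mu_i}+O(d^{-1}),\qquad H_{ij}=\frac{W_{ij}}{\mu_i\mu_j}+O(d^{-2})\quad(i\ne j).$$

**Proposition 2** (Spreading). *W.h.p. the following hold.*

- *(a) Let $|u|=(u^\top\Theta u)^{1/2}$ for any $\Theta\succeq0$, and let $\nu(\lambda)=\#\{j:|y_j|\ge\lambda\}$. For every $\lambda>0$ with $\nu(\lambda)\ge R^2$,*
$$\nu(\lambda/d^2)\ge\min\{\sqrt d\,\nu(\lambda),\,s_\star\}.$$
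- *(b) Every nonzero $f$ in the column space of $Y$ has $|f_j|>N^{-7}\|f\|_\infty$ for at least $s_\star$ nodes $j$.*

**Proposition 3** (Whitening). *W.h.p. the following hold.*

- *(W1) $\Sigma\succeq N^{-15}Y^\top Y$.*
- *(W2) For every $v$, at most $N/d^3$ nodes $j$ have $|\langle y_j,v\rangle|>\varepsilon\|v\|$.*
- *(W3) At most $N/d^4$ nodes have $\|y_j\|>1$.*
- *(W4) At least $s_\star$ nodes have $\|y_j\|\ge d^{-26}$.*

Define $g_{ka}=H_{ka}/H_{aa}$ and the *energy* $\omega_a=\mu_aC_{aa}$. For adjacent $a,b$, define

$$q_{ab}=\frac{W_{ab}}{g_{ba}}\|y_b-g_{ba}y_a\|^2\ge0.$$

By (G3), $g_{ba}=(1+O(1/d))W_{ab}/\mu_b$ for such pairs. Expanding the square gives

$$g_{ba}=\Theta(1/d),\qquad q_{ab}=\omega_b+O\big((\omega_a+\omega_b)/d\big).\tag{6}$$

**Proposition 4** (Transfer). *W.h.p., all but $N/\sqrt d$ nodes $a$ are* regular, *in the following sense. We have $C_{jj}\le1$ on $\mathcal N[a]$, and for every $k$ with $C_{kk}\le3$, all but at most $m$ neighbors $b$ of $a$ satisfy*

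$$C_{bk}=g_{ba}(C_{ak}+q_{ab}H_{ak})+O(\varepsilon),\qquad H_{bk}=g_{ba}H_{ak}+O(\varepsilon).\tag{7}$$

*For $k=a$, every neighbor satisfies (7).*

Assume that $\mathcal D$ and these four results hold. The rest of the argument is deterministic.

**Step 1: Input error.** Multiplying $Y$ and $\widehat Y$ on the right by $(Y^\top Y)^{-1/2}$ changes neither $C$ nor $\widehat C$. In this step we may therefore assume that $Y^\top Y=I$ and $\|\widehat Y-Y\|_2\le N^{-32}$. Then $\|\widehat\Sigma-\Sigma\|_2\le3nN^{-32}$, and $\|\Sigma^{-1}\|_2\le N^{15}$ by (W1). Hence $\widehat\Sigma$ is invertible and

$$\|\widehat C-C\|_2=O(nN^{-2})=o(\varepsilon).$$

This error is absorbed in the $O(\varepsilon)$ terms below. In particular, (7) applies when $k$ is any witness or candidate.

**Step 2: Most nodes have a substantial norm.** Let $a$ be regular, with a neighbor $b$ such that $\|y_b\|\ge\lambda\ge d^{-28}$. We claim that $\|y_a\|\ge\lambda/d^2$. Otherwise (6) gives $q_{ab}=\Omega(\|y_b\|^2)$, and (7) with $k=a$ yields

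$$\|y_a\|\|y_b\|\ge C_{ab}\ge\Omega(\|y_b\|^2/d)-O(\varepsilon)=\Omega(\|y_b\|^2/d).$$

Then $\|y_a\|=\Omega(\lambda/d)$, a contradiction.

By (G2), at least half of all nodes lie in, or are adjacent to, the set in (W4). So at least $N/3$ nodes have norm at least $d^{-28}$. Applying (G2) and the claim again, all but $O(N/\sqrt d)$ nodes have $C_{ii}\ge d^{-60}$.

**Step 3: A well-connected set of high energy.** Let $h=\lceil100\Lambda mN/d\rceil=O(\delta^2N)$. Since $m^2\ge d$, (G2) gives

$$e(S,T)\ge50m|S|\quad\text{for disjoint }S,T\text{ with }|S|,|T|\ge h.\tag{8}$$

Let $P_0$ consist of the $2h$ regular nodes of largest energy. Repeatedly delete a node with fewer than $20m$ neighbors among those remaining. After $h$ deletions, the deleted and remaining sets would violate (8). The process therefore stops at a set $P$ with $|P|>h$, in which every node has at least $20m$ neighbors. By (8) again, fewer than $h$ nodes outside $P_0$ have fewer than $20m$ neighbors in $P$.

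Call $i$ *typical* if it is regular, $i\notin P_0$, $C_{ii}\ge d^{-60}$, and it has at least $20m$ neighbors in $P$. All but $O(\delta^2N)$ nodes are typical. Fix a typical $i$. Then $\omega_a\ge\omega_i$ for all $a\in P$.

**Step 4: True neighbors are rarely rejected.** Let $\mathcal N_-(i)=\{j\in\mathcal N(i):\omega_j\le\omega_i\}$. For $j\in\mathcal N_-(i)$, (6) and (G3) give $0\le q_{ij}H_{ii}\le(1+o(1))C_{ii}$. By (7),

$$(1-o(1))\,g_{ji}C_{ii}\le C_{ji}\le(2+o(1))\,g_{ji}C_{ii}.$$

In particular, $j$ is a candidate. For any witness $k$, we have $g_{ji}C_{ik}=\Omega(d^{-64})$, which dominates $\varepsilon$. Since $q_{ij}H_{ik}\ge0$, all but $m$ of these $j$ satisfy $C_{jk}\ge(1-o(1))g_{ji}C_{ik}$, and hence $\rho_i(j,k)\ge\frac12-o(1)$. So *each witness rejects at most $m$ members of $\mathcal N_-(i)$.*

**Step 5: False candidates are often rejected.** Choose $a$ uniformly in $\mathcal N(i)\cap P$, and then $k$ uniformly in $\mathcal N(a)\cap P$. Fix any candidate $j\notin\mathcal N(i)$. With probability at least $1-4/20\ge1/2$, both steps of this walk satisfy (7) for both columns $i$ and $j$. Composing them gives

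$$C_{k\ell}=\gamma\,(C_{i\ell}+qH_{i\ell})+O(\varepsilon),\qquad \ell\in\{i,j\},$$

where $\gamma=g_{ka}g_{ai}=\Theta(d^{-2})$ and $q=q_{ia}+q_{ak}$. In particular, $C_{ki}=\Omega(d^{-62})$. Also $C_{kk}\le1$, so $k$ is a witness.

Since $\omega_a,\omega_k\ge\omega_i$, (6) gives $qH_{ii}\ge(2-o(1))C_{ii}$. Moreover, $C_{ii}/C_{ij}\le2d^{3/2}$ because $j$ is a candidate, and $H_{ij}=O(d^{-2})$ because it is not a neighbor. Therefore

$$\rho_i(j,k)\le(1+o(1))\Big[\frac{C_{ii}}{C_{ii}+qH_{ii}}+2d^{3/2}\frac{H_{ij}}{H_{ii}}\Big]+O(\varepsilon d^{63.5})\le\frac13+o(1).$$

Thus, under one distribution of $k$, *each false candidate is rejected with probability at least $1/2$.*

**Step 6: The linear program.** Let $(\xi,t)$ solve (4). Averaging its constraints over the distribution in Step 5 gives $\sum_{j\notin\mathcal N(i)}\xi_j\le2t$. The optimal value is nonnegative, so $t/\delta\le\Lambda d+2t$ and $t=O(\delta d)$. Hence $S_i$ contains $O(\delta d)$ non-neighbors. It has $O(d)$ members and is not discarded.

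By Step 4, raising $\xi$ to $1$ on $\mathcal N_-(i)$ and raising $t$ by $m$ preserves feasibility. Optimality then gives

$$\sum_{j\in\mathcal N_-(i)}(1-\xi_j)\le m/\delta=\delta d.$$

So $S_i$ misses at most $2\delta d$ members of $\mathcal N_-(i)$.

For every edge between typical nodes, one endpoint belongs to the set $\mathcal N_-$ of the other. Each of the $O(\delta^2N)$ other nodes accounts for at most $\Lambda d$ missed edges and $d/\delta$ false edges. The total error is $O(\delta Nd)=O(\delta|E|)$. ∎

### A.1 Proof of Lemma 1

The probability that some set of $u\le N/d^4$ nodes violates (G1) is at most

$$(eN/u)^u(\Lambda du/N)^{3u/2}\le(e\Lambda^{3/2}d^{-1/2})^u,$$

and the sum over $u\ge1$ is $o(1)$. For (G2), there are at most $3^N$ pairs of sets, and each fails with probability at most $e^{-20N/8}$.

On $\mathcal D$, the matrix $M$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $H\ge0$, and $\mathbf 1=HM\mathbf 1\ge H\mathbf 1/\Lambda$. Also $1/\Lambda\le\mu_i\le2\Lambda^2$. The identity

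$$\mu_iH_{ij}=1_{i=j}+\sum_lW_{il}H_{lj}$$

gives $H_{ij}=O(1/d)$ for $i\ne j$, and then the estimate for $H_{ii}$. Applying it twice, for $i\ne j$,

$$\mu_iH_{ij}=\frac{W_{ij}}{\mu_j}+\sum_r\Big(\sum_l\frac{W_{il}W_{lr}}{\mu_l}\Big)H_{rj}.$$

By (G1), two nodes have at most six common neighbors. The inner sum is thus $O(d^{-2})$ for $r\ne i$, and it is $O(d^{-1})$ for $r=i$. Since $\sum_rH_{rj}\le\Lambda$ and $H_{ij}=O(1/d)$, the remainder is $O(d^{-2})$. ∎

### A.2 Proof of Proposition 2

The argument uses unique-neighbor expansion, as in expander codes [16]. If a level set of $Y$ fails to grow, its neighborhood is imprinted on a level set of $B$. A fixed low-rank matrix has too few level sets for this to happen. We work on $\mathcal D$ and (G1).

**Part (a).** Rescale $\Theta$ so that $\lambda=1$, and set

$$S=\{j:|y_j|\ge1\},\qquad T=\{j:|y_j|\ge d^{-2}\},\qquad Z=\{j:|x_j|>d^{-3/2}\}.$$

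The set $Z$ belongs to a deterministic family $\mathcal Z$ of at most $(N+1)^{R^2}$ sets. Put $s=|S|$, and suppose for a contradiction that $s\ge R^2$ and $|T|<\min\{\sqrt d\,s,s_\star\}$.

In the equation $x_j=\mu_jy_j-\sum_lW_{jl}y_l$, the nodes outside $T$ contribute $O(d^{-2})$ in total. Thus every $j\notin T$ satisfies the following condition.

> $(\ast)$ If $j$ has no neighbor in $T$, then $j\notin Z$. If $j$ has exactly one neighbor in $T$ and that neighbor lies in $S$, then $j\in Z$.

*Case $s\ge N/d^7$.* Fix sets $S\subseteq T$ of the stated sizes, and fix $Z\in\mathcal Z$. The edges joining different nodes $j\notin T$ to $T$ are independent. Since $|T|<s_\star$, the two situations in $(\ast)$ have probabilities $\Omega(1)$ and $\Omega(sd/N)$, and $sd/N=O(1)$. Whether or not $j\in Z$, it therefore violates $(\ast)$ with probability $\Omega(sd/N)$.

So $(\ast)$ holds for all $j\notin T$ with probability $\exp(-\Omega(sd))$. There are $\exp(O(s\sqrt d\log d))$ choices of $(S,T)$ and $\exp(N^{o(1)})$ choices of $Z$. A union bound over these and over $s$ excludes this case w.h.p.

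*Case $s<N/d^7$.* Here $Z\subseteq\mathcal N[T]$ and $|\mathcal N[T]|\le N/d^5$. Let $U$ be the set of nodes outside $T$ with at least two neighbors in $T$. By (G1),

$$2|U|\le e(T)+e(T,U)\le\tfrac32(|T|+|U|).$$

Hence $|U|\le3|T|$ and $2e(T)+e(T,U)\le12|T|$. By $(\ast)$, every edge from $S$ to a node outside $T\cup U$ ends in $Z$. Therefore

$$e(S,Z\setminus S)\ge\frac{sd}{\Lambda}-12s\sqrt d\ge\frac{sd}{2\Lambda}.\tag{9}$$

This deduction did not use $s\ge R^2$.

For fixed $S$ and $Z$ with $|Z|\le N/d^5$, the left side of (9) has mean at most $\Lambda s/d^4$. So (9) has probability at most $(2e\Lambda^2d^{-5})^{sd/(2\Lambda)}\le N^{-4s}$, because $d\ge\log N$. For $s\ge R^2$ there are at most $N^s|\mathcal Z|\le N^{3s}$ choices of $(S,Z)$. A union bound proves (a).

**Part (b).** Let $\mathcal V$ be the set of vectors $x$ in the column space of $B$ such that $\|x\|_\infty\le d$ and at most $R^2(\Lambda d+1)$ entries exceed $1/N$ in absolute value. This set is deterministic and compact. Choose from $\mathcal V$ a basis of its span with maximal volume, that is, a barycentric spanner [17]. By Cramer's rule, every member of $\mathcal V$ has coefficients in $[-1,1]$ in this basis. Hence there is a deterministic set $Z_0$ of at most $R^3(\Lambda d+1)$ nodes such that

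$$|x_j|\le R/N\qquad\text{for all }x\in\mathcal V,\ j\notin Z_0.$$

The probability that some node has two neighbors in $Z_0$ is at most $N(\Lambda d|Z_0|/N)^2=o(1)$. Assume that no node does.

Let $f=Yv$ with $\|f\|_\infty=1$, and use the seminorm $|u|=|v^\top u|$. Suppose that $\nu(N^{-2})<R^2$. Then $Bv=Mf$ belongs to $\mathcal V$. Since $\nu(1)\ge1$ and $R^2=(\sqrt d)^{520}$, there is a level $\lambda=d^{-2r}$, with $0\le r<520$, at which $\nu(\lambda/d^2)<\sqrt d\,\nu(\lambda)$.

Apply (9) at this level. Some node has at least $d/(2\Lambda)$ neighbors $j$ with $|(Bv)_j|>\lambda d^{-3/2}>R/N$. They all lie in $Z_0$, a contradiction.

Thus $\nu(N^{-2})\ge R^2$. Applying (a) $\lceil2\log N/\log d\rceil$ times gives $\nu(N^{-6}d^{-2})\ge s_\star$. ∎

### A.3 Proof of Proposition 3

Condition on a graph satisfying $\mathcal D$ and Proposition 2. There are at most $(2N+1)^R$ sets $\{j:|u^\top y_j|>1\}$ with $u\in\mathbb R^R$. A set of size at least $N/d^3$ receives fewer than $Rd^2/2$ of the $n$ samples with probability at most $e^{-Rd^2/8}$. So w.h.p. every such set of that size receives at least $Rd^2/2$ samples.

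By Proposition 2(b), each $f=Yv\ne0$ then has a sampled entry larger than $N^{-7}\|f\|_\infty$ in absolute value. This gives $v^\top\Sigma v\ge N^{-15}\|f\|_2^2$, which is (W1).

If $\|v\|=1$, then $\sum_r\langle y_{k_r},v\rangle^2=1$. So fewer than $\varepsilon^{-2}=R$ samples have $|\langle y_{k_r},v\rangle|>\varepsilon$. This gives (W2).

For (W3) we use the exchangeability argument for leverage scores from [18]. The leverage of a vector $u$ in a list $(u_r)$ is $u^\top(\sum_ru_ru_r^\top)^\dagger u$. Leverages lie in $[0,1]$ and sum to the rank of the list. Append an independent uniform node $j$ to the sample. Its expected leverage is at most $R/(n+1)\le d^{-5}$. When $\Sigma$ is invertible, that leverage equals $C_{jj}/(1+C_{jj})$. Markov's inequality gives (W3).

For invertible $\Sigma$, define $\phi=N^{-1}\sum_j\min\{1,C_{jj}\}$. Let $\pi$ be the probability that $\Sigma$ is invertible and $\phi<d^{-6}$. Take a second, independent sample $(k'_r)$, with matrix $\Sigma'$. When both matrices are invertible, summing leverages in the combined list gives

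$$R\le\sum_r\min\{1,\,y_{k'_r}^\top\Sigma^{-1}y_{k'_r}\}+\sum_r\min\{1,\,y_{k_r}^\top(\Sigma')^{-1}y_{k_r}\}.$$

Take expectations on the event that both samples are as in the definition of $\pi$. This gives $R\pi^2\le2\pi nd^{-6}$, so $\pi\le2/d$.

W.h.p., therefore, $\phi\ge d^{-6}$. At least $Nd^{-6}/2$ nodes then have $C_{jj}\ge d^{-6}/2$, and so $\|y_j\|\ge d^{-4}$. Eleven applications of Proposition 2(a), with $\Theta=\Sigma^{-1}$, give (W4). ∎

### A.4 Proof of Proposition 4

We use a cavity argument. Fix $a$, delete its edges, and mark by $\circ$ the quantities computed from the resulting graph with the same $B$ and the same sample. These quantities are independent of $\mathcal N(a)$. Note that $y_a^\circ=x_a/c_a$. Let $\mathcal G$ be the event that $\mathcal D$, Lemma 1 and Proposition 3 hold. All sums over $b$ below run over $\mathcal N(a)$.

**Exact identities.** Put $\zeta_k=y_k-g_{ka}y_a$. Then $\zeta_a=0$, $(M\zeta)_k=x_k$ for $k\ne a$, and $(M\zeta)_a=x_a-y_a/H_{aa}$. Outside row and column $a$, the matrix $M-M^\circ$ is diagonal, with entries $\alpha W_{ak}$. Hence on $\mathcal D$, for $k\ne a$,

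$$y_a=H_{aa}\Big(x_a+\sum_bW_{ab}\zeta_b\Big),\tag{10}$$

$$\zeta_k=y_k^\circ-\alpha\sum_bH^\circ_{kb}W_{ab}\zeta_b,\tag{11}$$

$$y_k=y_k^\circ+\sum_bH^\circ_{kb}W_{ab}(y_a-\alpha y_b).\tag{12}$$

By the Schur complement formula, $H_{bk}-g_{ba}H_{ak}$ is an entry of the inverse of $M$ with row and column $a$ removed. That inverse is nonnegative, and increasing a diagonal entry can only decrease it. Therefore

$$0\le H_{bk}-g_{ba}H_{ak}\le H^\circ_{bk}.\tag{13}$$

**The whitening barely depends on $\mathcal N(a)$.** Let $\mathcal D^\circ$ be the event $M^\circ\mathbf 1\ge\Lambda^{-1}\mathbf 1$. It is implied by $\mathcal D$, since $\alpha\le1$. On $\mathcal D^\circ$, each set $U_k=\{j:H^\circ_{kj}>N^{-1/2}\}$ has at most $\Lambda\sqrt N$ members. Define two events.

- $\mathcal E_1$: the node $a$ is not sampled, and $\mathcal N(a)$ avoids every $U_{k_r}$.
- $\mathcal E_2$: $C_{jj}\le1$ for all $j\in\mathcal N[a]$.

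By independence, $\Pr(\mathcal D^\circ\setminus\mathcal E_1)=O(nd/\sqrt N)$.

Work on $\mathcal G\cap\mathcal E_1\cap\mathcal E_2$. By (12), $\|y_k-y_k^\circ\|=O(1)$ for all $k\ne a$. The bound improves to $O(N^{-1/2})$ outside $\{a\}\cup\bigcup_bU_b$. This exceptional set has $O(d\sqrt N)$ nodes and, by symmetry of $H^\circ$, contains no sampled node. Since $|u^\top v|\le(u^\top\Sigma u)^{1/2}\|v\|$, we obtain

$$(u^\top\Sigma^\circ u)^{1/2}=\big(1+O(\sqrt{n/N})\big)(u^\top\Sigma u)^{1/2}\quad\text{for all }u.$$

It follows that

$$\langle u,v\rangle_\circ=\langle u,v\rangle+o(\varepsilon)\|u\|\|v\|.\tag{14}$$

Together with (W2) and (W3), these estimates imply the following event, which does not depend on $\mathcal N(a)$.

- $\mathcal S$: $\mathcal D^\circ$ holds, $\Sigma^\circ$ is invertible, and for every $v$, at most $2N/d^3$ nodes $j$ have $|\langle y_j^\circ,v\rangle_\circ|>2\varepsilon\|v\|_\circ$.

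**Exposing the neighbors.** On $\mathcal S$, each set

$$Z_k=U_k\cup\{j:|\langle y_j^\circ,y_k^\circ\rangle_\circ|>2\varepsilon\|y_k^\circ\|_\circ\}$$

has at most $3N/d^3$ members. Given the sample and the graph without the edges at $a$, the count $|\mathcal N(a)\cap Z_k|$ is a sum of independent Bernoulli variables with mean at most $3\Lambda/d^2$. Define two more events.

- $\mathcal E_3$: $|\mathcal N(a)\cap Z_k|\le m$ for every $k$.
- $\mathcal E_4$: $b\notin Z_{b'}$ whenever $b\in\mathcal N(a)$ and $b'\in\mathcal N[a]\setminus\{b\}$.

On $\mathcal S$, their conditional failure probabilities are at most $Nd^{-m}\le1/N$ and $(1+\Lambda d)\,3\Lambda/d^2$, respectively. Consequently,

$$\Pr\big(\mathcal G\cap\mathcal E_2\cap(\mathcal E_1\cap\mathcal E_3\cap\mathcal E_4)^c\big)=O(1/d).$$

On $\mathcal G$, the event $\mathcal E_2$ fails for only $O(N/d^3)$ nodes $a$, by (W3). Markov's inequality now shows that w.h.p. all four events hold for all but $N/\sqrt d$ nodes. It remains to show that such a node is regular.

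**Deriving (7).** By (11) and $\mathcal E_4$, each neighbor $b$ satisfies

$$\|\zeta_b-\theta_by_b^\circ\|=O(N^{-1/2}),\qquad\theta_b=(1+\alpha H^\circ_{bb}W_{ab})^{-1}\in(0,1].$$

If $C_{kk}\le3$, then $\|y_k^\circ\|=O(1)$. This follows from (12) for $k\ne a$, and from $x_a=\mu_ay_a-\sum_bW_{ab}y_b$ for $k=a$. By (14), we then have $\langle\zeta_b,y_k^\circ\rangle=O(\varepsilon)$ whenever $b\notin Z_k$.

In particular, $\mathcal E_4$ gives $\langle\zeta_b,x_a\rangle=O(\varepsilon)$, and $\langle\zeta_b,\zeta_{b'}\rangle=O(\varepsilon)$ for distinct neighbors $b,b'$. Take the inner product of $\zeta_b$ with (10) and with (11):

$$\langle\zeta_b,y_a\rangle=H_{aa}W_{ab}\|\zeta_b\|^2+O(\varepsilon),\qquad \langle\zeta_b,\zeta_k\rangle=O(\varepsilon)\quad\text{if }b\notin Z_k.$$

The second estimate uses $H^\circ_{kb}\le N^{-1/2}$. For $k=a$ it holds for every $b$, since $\zeta_a=0$. Finally,

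$$C_{bk}=g_{ba}C_{ak}+g_{ka}\langle\zeta_b,y_a\rangle+\langle\zeta_b,\zeta_k\rangle=g_{ba}C_{ak}+H_{ak}W_{ab}\|\zeta_b\|^2+O(\varepsilon).$$

This is the first part of (7). The second part follows from (13), and is an identity when $k=a$. By $\mathcal E_3$, at most $m$ neighbors are excluded. ∎

## Appendix B: Proof of Corollary 1

This step is standard. We follow the Grothendieck argument of Guédon and Vershynin [19]; see also [20] for recovery under adversarial edge errors.

Let $A_0$ and $\widehat A$ be the unweighted adjacency matrices of $E$ and $\widehat E$. Let $X^\star_{ij}$ indicate whether $i$ and $j$ share a community. Let $\widehat X$ maximize $\mathrm{Tr}(\widehat AX)$ over positive semidefinite, entrywise nonnegative matrices with unit diagonal and row sums $N/K$. The matrix $X^\star$ is feasible.

The difference $X^\star-\widehat X$ has zero diagonal and zero sum. It is nonnegative within communities and nonpositive across them. Writing $\|\cdot\|_1$ for the entrywise norm, optimality gives

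$$\frac{(\beta_{\rm in}-\beta_{\rm out})d}{2N}\|X^\star-\widehat X\|_1=\mathrm{Tr}\big(\mathbb EA_0\,(X^\star-\widehat X)\big)\le\mathrm{Tr}\big((\widehat A-\mathbb EA_0)(\widehat X-X^\star)\big).$$

Grothendieck's inequality states that $|\mathrm{Tr}(QX)|\le2\max_{u,v\in\{\pm1\}^N}u^\top Qv$ for every $X\succeq0$ with unit diagonal. For $Q=A_0-\mathbb EA_0$, Bernstein's inequality and a union bound make this maximum $O(N\sqrt d)$ w.h.p. By Theorem 1, $\|\widehat A-A_0\|_1=O(\delta Nd)$. Hence

$$\|\widehat X-X^\star\|_F^2\le\|\widehat X-X^\star\|_1=O(\delta N^2).$$

Apply a constant-factor $K$-means approximation [21] to the rows of $\widehat X$. The matrix of assigned centers is also within squared Frobenius distance $O(\delta N^2)$ of $X^\star$. Distinct rows of $X^\star$ are $\sqrt{2N/K}$ apart. All but $O(\delta N)$ nodes therefore have a center at less than half this distance from their true row.

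Among these nodes, different communities use different centers. Every community contains such a node, and there are only $K$ centers. So these nodes are all classified correctly. ∎

## Appendix C: Proof of Corollary 2

Let $\overline C_y=HBB^\top H$ and $\varsigma=\sigma_1(B)+\sigma_w$. Subtract $\sigma_w^2I$ from the sample covariance, and project onto the positive semidefinite cone to obtain $\widetilde C_y$. Given $G\in\mathcal D$, each entry of the sample covariance has variance $O(\varsigma^4/L)$. So w.h.p. $\|\widetilde C_y-\overline C_y\|_F\le N^2\varsigma^2/\sqrt L$.

Draw a standard Gaussian $N\times R$ matrix $\Xi$, and set $\widehat Y=\widetilde C_y^{1/2}\Xi$ and $Y=\overline C_y^{1/2}\Xi$. Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|_2\le\|P-Q\|_2^{1/2}$, and $\|\Xi\|_2\le N$ w.h.p. Hence

$$\|\widehat Y-Y\|_2\le N^2\varsigma L^{-1/4}\le N^{-33}\sigma_R(B).$$

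The pair $(G,Y)$ has the same law as $(G,HB\Xi')$, where $\Xi'$ is a standard Gaussian matrix with $R$ columns, independent of $G$. Almost surely, $B\Xi'$ has rank $R$.

An $R\times R$ standard Gaussian matrix has least singular value at least $N^{-1/2}$ w.h.p., and $\|M\|_2=O(1)$. Therefore $\sigma_R(Y)\ge\sigma_R(B)/N$ w.h.p. Theorem 1 is uniform in the excitation matrix and holds for all admissible $\widehat Y$ at once. It therefore applies to this $\widehat Y$, and so does Corollary 1. ∎

## Appendix D: Proof of Proposition 1

This is a standard application of Fano's inequality. A method that works for every $B$ works for an independent standard Gaussian $B$. Given $G$, the columns of $Y$ are then independent centered Gaussian vectors with covariance $M^{-2}$.

Let $\bar\mu=\mathbb EM_{11}$, and let $\mathbb Q$ be the law with covariance $\bar\mu^{-2}I$ instead. Outside $\mathcal D$, replace $Y$ by a draw from $\mathbb Q$. This changes the success probability by $o(1)$.

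On $\mathcal D$, the eigenvalues $\lambda_r$ of $M$ are $\Theta(1)$. The Kullback–Leibler divergence of the conditional law of $Y$ from $\mathbb Q$ is

$$\frac R2\sum_r\Big(\frac{\bar\mu^2}{\lambda_r^2}-1-\log\frac{\bar\mu^2}{\lambda_r^2}\Big)=O\big(R\,\|M-\bar\mu I\|_F^2\big).$$

Since $\mathbb E\|M-\bar\mu I\|_F^2=O(N/d)$, the mutual information between the partition and $Y$ is $O(RN/d)=o(N)$. Recovery with $o(N)$ errors w.h.p. would require mutual information $(1-o(1))N\log K$. ∎
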